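# How Many Bits Does a Domain Relation Need? Rates for Reweighting Separately Trained Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

The D³G method of Yao et al. (2024) predicts on an unseen domain by averaging domain-specific heads, with weights given by a relation learned from domain meta-data. This paper determines, up to logarithmic factors, how much learning the relation can help. We assume that the meta-data of the $N$ training domains are uniform on a torus of dimension $r\ge2$, that the true head is an $s$-Hölder function of the meta-data with $s\ge1$, and that the trained heads have independent, centered errors. The relation is selected from an arbitrary family of $2^V$ candidates. When the training heads are exact, the best worst-case error is

$$N^{-s/r}+\min\Big\{N^{-s/(2s+r-2)},\ (NV^{2s-1})^{-1/(2r)}\Big\}.$$

For nonnegative relations, the last entry becomes $V^{-s/r}$, and $s$ is capped at 2 throughout. Errors in the heads add the classical nonparametric rate. Thus, for $s>1$, learning cannot improve the exponent of the best fixed relation until $V$ is polynomial in $N$. With exact heads, reaching the error $N^{-s/r}$ takes $\Omega(N)$ bits. The lower bounds hold even if an oracle selects the relation.

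## 1 Introduction

A model is often needed for a domain that has supplied no training examples, such as a new region or a new protein. A description of that domain is usually available. D³G (Yao et al., 2024) uses it by training one head per training domain, scoring each training domain against the test domain, and returning the normalized weighted average of the heads.

Yao et al. analyze the relation that equals one when two domain representations are within distance $B$, and zero otherwise. For heads that are Lipschitz in an $r$-dimensional representation, they state the excess risk bound $B+\sigma/\sqrt{NB^r}$, where $\sigma$ is the error of a single head. Their algorithm goes further and refines the relation with a small neural network. When the heads vary more smoothly than Lipschitz, one may hope that a well-learned relation gives much faster rates.

The obstacle is that a relation sees only two domains at a time. It cannot tell whether the neighbors of a test domain happen to lie mostly on one side of it, and this imbalance causes an error even when every head is exact. A learned relation can compensate by storing information about the locations of the training domains. We ask how much it has to store.

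We answer this question for uniform periodic meta-data in dimension $r\ge2$ and heads with independent, centered errors. For every budget of $V$ bits, we give lower bounds that hold for all architectures, and constructions that match them up to logarithmic factors. Signed and nonnegative relations obey different laws. For example, take two-dimensional meta-data, smoothness $s=2$ and exact heads. Copying the nearest training head gives error $N^{-1/2}$. To improve this exponent, a nonnegative relation needs more than $N^{1/2}$ bits, whereas for a signed relation the threshold is $N^{1/3}$. Like the theory of Yao et al., our results concern the reweighting stage. They do not cover heads that are coupled by a consistency loss.

## 2 Preliminaries

**Domains and Heads.** We identify a domain with its meta-data $z\in\mathbb T=(\mathbb R/\mathbb Z)^r$, the unit cube with opposite faces glued. Its true head is a vector $h(z)\in\mathbb R^p$, where $p$ is arbitrary. The learner has training domains $Z_1,\dots,Z_N$ and trained heads $\hat h_i=h(Z_i)+\xi_i$.

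We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm on $\mathbb Z^r$ or the corresponding distance on $\mathbb T$. Let $s=m+\beta$, with $m$ an integer and $0<\beta\le1$. The class $\mathcal H^s$ consists of the maps whose partial derivatives of order at most $m$ have norm at most 1, and whose partial derivatives of order $m$ are $\beta$-Hölder with constant 1.

**Domain Relations and Their Size.** A relation is any Borel function $a:\mathbb T\times\mathbb T\to\mathbb R$. It gives the predictor

$$\hat h_a(z)=\sum_{i=1}^Nw_i(z)\hat h_i,\qquad w_i(z)=\frac{a(z,Z_i)}{\sum_ja(z,Z_j)},\tag{1}$$

with all weights set to zero if the denominator vanishes.

A *$V$-bit method* consists of a family $\mathcal A$ of at most $2^V$ relations, fixed before the data are drawn, and a rule that selects $\hat a\in\mathcal A$ from the training data. A fixed relation has $V=0$. A network with $k$ parameters in 32-bit precision has $V\le32k$. Both signed and nonnegative relations are of interest, since D³G combines adjacency weights with cosine similarities.

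**Risk.** The risk at a test domain $Z$ is $\mathbb E\min\{1,\|\hat h_{\hat a}(Z)-h(Z)\|\}$. For linear heads on isotropic features, it bounds the excess risk under a Lipschitz loss up to a constant, once the output head is projected onto the unit ball. Conversely, with standard Gaussian features, noiseless labels and absolute loss, the excess risk equals $\sqrt{2/\pi}\,\|\hat h_{\hat a}(Z)-h(Z)\|$.

**Notation.** Constants, including those in $\lesssim$, depend only on $r$ and $s$. We set $\chi_k(z)=e^{2\pi\mathrm i\,k\cdot z}$. A trigonometric polynomial has degree at most $d$ if it uses only frequencies $|k|\le d$. The index $\tau$ always ranges over powers of two.

## 3 Spending Bits on Domain Relations

We first describe the three relations that attain our upper bounds. Each has a resolution $d$, which is an inverse bandwidth.

### 3.1 Building Fixed Relations

The fixed relation is $a(z,x)=d^rK(d(x-z))$. Here $K$ is bounded, even and supported in $[-\frac12,\frac12]^r$. It has integral one, and its moments of orders $1,\dots,\lceil s\rceil-1$ vanish. For $s\le2$ we take the normalized indicator of a ball, which is the relation analyzed by Yao et al.

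### 3.2 Calibrating Learned Relations

Let $\mu=\frac1N\sum_i\delta_{Z_i}$, and let $t\le d$ be powers of two. Define the frequency shell

$$F_t=\{k\in\mathbb Z^r:\ d-t<|k|\le d+t\},\qquad \#F_t\lesssim td^{r-1}.$$

**Training Stage.** We compute a correction for the uneven placement of the training domains.

1. Solve the linear system $\int\chi_k\,(1+g)\,d\mu=0$, $k\in F_t$, for a real trigonometric polynomial $g$ with frequencies in $F_t$.
2. Round the coefficients of $g$ to precision $N^{-s-2}$, keeping $g$ real, and set $u=1+g$.
3. Use $u=1$ instead if the system is singular or the rounded polynomial has $\|g\|_\infty>\frac12$.

The function $u$ is described by $O(td^{r-1}\log N)$ bits.

**Test Stage.** We apply (1) with the symmetric relation

$$a(z,x)=u(z)\,K_d(z-x)\,u(x).\tag{2}$$

For a nonnegative relation, $K_d$ is a product Jackson kernel of degree at most $d$, and $t=d$. For a signed relation, $K_d=\sum_{|k|\le d}\chi_k$ is the Dirichlet kernel, and $t$ may be far smaller than $d$.

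A thin shell suffices in the signed case because of the normalization in (1). The numerator of the error is the commutator of convolution by $K_d$ with multiplication by $h$. When the frequency cutoff is sharp, low frequencies of $h$ interact only with those frequencies of $u\mu$ that lie near the cutoff. The others need no correction.

## 4 Theoretical Analysis

We make three assumptions.

1. The training domains and the test domain are independent and uniform on $\mathbb T$, with $r\ge2$.
2. The head map lies in $\mathcal H^s$, with $s\ge1$.
3. Given the training domains, the errors $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2\le1$. They are independent of the test domain.

In the notation of Yao et al., $\sigma^2$ corresponds to $C(\mathcal H)/n$, where $n$ is the number of examples per domain.

Let $R_\pm(N,\sigma,V)$ be the infimum over $V$-bit methods of the worst-case risk under these assumptions. Let $R_+(N,\sigma,V)$ be the same quantity for families of nonnegative relations. Put $\bar s=\min\{s,2\}$ and

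$$\varepsilon_{\rm stat}(s)=N^{-s/r}+\Big(\frac{\sigma^2}N\Big)^{s/(2s+r)},\qquad\varepsilon_{\rm fix}(s)=N^{-s/(2s+r-2)}.$$

The two terms of $\varepsilon_{\rm stat}$ are the classical rates of noiseless and noisy regression (Bauer et al., 2017; Stone, 1982). Negative powers of $V=0$ are read as $+\infty$.

**Theorem 4.1.** *Under assumptions 1–3, for all $N\ge N_0(r,s)$, $\sigma\in[0,1]$ and $V\ge0$,*

$$R_\pm(N,\sigma,V)\approx\varepsilon_{\rm stat}(s)+\min\big\{\varepsilon_{\rm fix}(s),\ (NV^{2s-1})^{-1/(2r)}\big\},$$

$$R_+(N,\sigma,V)\approx\varepsilon_{\rm stat}(\bar s)+\min\big\{\varepsilon_{\rm fix}(\bar s),\ V^{-\bar s/r}\big\},$$

*where $\approx$ means equality up to a factor $(\log N)^{C(r,s)}$. The upper bounds are attained by the symmetric relations of Section 3.*

The proof is in Appendix A. For $s>1$, the theorem has three consequences.

- **Small relation models do not improve the exponent.** Learning can improve on the best fixed relation of the same type only beyond the thresholds
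$$V_+=N^{r/(2\bar s+r-2)},\qquad V_\pm=N^{\left(r-1+\frac1{2s-1}\right)/(2s+r-2)}.$$
- **Below the threshold, more examples per domain stop helping.** For signed relations, the rate stops improving once $\sigma^2\le N^{-2/(2s+r-2)}$. The same holds for nonnegative relations with $\bar s$ in place of $s$.
- **Full accuracy takes about one bit per training domain.** With exact heads, signed relations reach $N^{-s/r}$ at $V\approx N$ and no earlier.

For $s=1$, the setting of Yao et al., both rates reduce to $\varepsilon_{\rm stat}(1)$, so their relation is optimal up to logarithms. The term $N^{-1/r}$ is absent from their stated bound but cannot be dropped. It corresponds to the empty-neighborhood term in their proof, which the variance term does not absorb when $\sigma$ is small.

The main difficulty in Theorem 4.1 is the lower bound involving $V$. It holds in a stronger form, with low-dimensional heads and a relation chosen by an oracle that knows $h$. For exact heads, define

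$$\mathcal R(\mathcal A,h)=\mathbb E\ \min_{a\in\mathcal A}\int_{\mathbb T}\min\{1,\|\hat h_a(z)-h(z)\|\}\,dz.$$

Let $\varepsilon_\circ(s)=\varepsilon_{\rm fix}(s)$ if $r\ge3$, and $\varepsilon_\circ(s)=(N\log N)^{-1/2}$ if $r=2$.

**Proposition 4.2.** *Suppose assumption 1 holds, $s>1$, $N\ge N_0(r,s)$ and $0\le V\le N$. For every family $\mathcal A$ of at most $2^V$ relations, there is $h\in\mathcal H^s$ of dimension $p=O(\log N)$ with*

$$\mathcal R(\mathcal A,h)\gtrsim\min\big\{\varepsilon_\circ(s),\ (NV^{2s-1})^{-1/(2r)}\big\}.$$

*If all relations in $\mathcal A$ are nonnegative, there is such an $h$ with $\mathcal R(\mathcal A,h)\gtrsim\min\{\varepsilon_\circ(\bar s),V^{-\bar s/r}\}$.*

No symmetry, continuity, boundedness or locality is required of the relations. The proof starts from the fact that some single relation must work on roughly a $2^{-V}$ fraction of all training sets. This forces its reweighting operator to commute with certain multiplication operators, up to a small error and a part of rank $O(V+\log N)$. An isoperimetric argument in frequency space then shows that an accurate reweighting operator cannot commute that well.

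## 5 Illustrative Example

Take $r=2$, as for spatial meta-data, with $s=2$ and exact heads. Theorem 4.1 gives the following errors, up to logarithmic factors.

| Bits $V$ | $0$ | $N^{1/3}$ | $N^{1/2}$ | $N^{2/3}$ | $N$ |
|---|---|---|---|---|---|
| Nonnegative relations | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-2/3}$ | $N^{-1}$ |
| Signed relations | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-5/8}$ | $N^{-3/4}$ | $N^{-1}$ |

In two dimensions, $\varepsilon_{\rm fix}(s)=N^{-1/2}$ for every $s$. In our model, a relation network with a fixed number of bits therefore has no better worst-case exponent than copying the nearest training head, however large $s$ is.

## 6 Related Work

We group earlier work into three categories.

**Domain Generalization with Meta-Data.** Yang and Hospedales (2015) and Mancini et al. (2019) build models for unseen domains from descriptors. The closest work is Yao et al. (2024), from which we take the predictor (1) and the uniform model of domains. They bound the risk of one fixed relation and compare it with plain averaging. We optimize over all relations of a given size.

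**Normalized Kernel Smoothers and Quadrature.** With a fixed relation, (1) is a Nadaraya–Watson or Shepard estimator. Its weaknesses relative to local polynomials are well documented (Farwig, 1986; Fan, 1992; Györfi et al., 2002). Zuo et al. (2025) use boundary bias to separate softmax attention from local linear attention. Those results concern specified types of kernel. To our knowledge, a trade-off between accuracy and the description length of an arbitrary data-dependent kernel has not been established before.

Several parts of our analysis are classical. The variance scale behind $\varepsilon_{\rm fix}$ appears for graph Laplacians in Singer (2006). Saturation of positive operators at order two goes back to Korovkin (1960). Our nonnegative learned relation combines a Jackson kernel with a quadrature rule on random points, in the manner of Le Gia and Mhaskar (2008). The signed relation is a normalized form of hyperinterpolation (Sloan, 1995), and it rests on the cancellation behind the Christoffel–Darboux formula. An and Wu (2022a,b) lower or remove the degree of exactness in hyperinterpolation. We impose exactness on a shell instead.

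**Tools for the Lower Bound.** Lemma A.1 is an approximate, real-valued relative of the lemmas of Odlyzko (1988) and Chang (2002). Its proof uses a small-ball inequality (Latała et al., 2007; Rudelson and Vershynin, 2013) and the negative second moment identity (Tao and Vu, 2010). Obstructions to finite-rank operators almost commuting with multiplication operators go back to Voiculescu (1979). Here we need a quantitative obstruction that survives arbitrary low-rank corrections. The trace bound on rank in Appendix A.3 is standard (see Alon, 2009).

## 7 Conclusion

For independent, unbiased heads and uniform periodic meta-data in dimension at least two, we have determined the accuracy of relation-based reweighting at every relation size, up to logarithmic factors. A fixed relation already has the optimal exponent for Lipschitz heads. For smoother and accurately trained heads, improving on it requires a relation whose size grows polynomially with the number of domains. Negative weights reduce the size required.

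## A Detailed Proofs

Throughout, $N$ is large in terms of $r$ and $s$. Sections A.1–A.3 prove Proposition 4.2, and Sections A.4–A.5 complete the proof of Theorem 4.1.

### A.1 From Few Bits to Low Rank

We use the following case of Corollary 2.4 of Rudelson and Vershynin (2013). There is an absolute constant $c_*>0$ such that, for $X$ uniform on $\{\pm1\}^n$, any orthogonal projection $Q$ of rank $k\ge1$, and any $y$,

$$\mathbb P\big(\|QX-y\|<\tfrac12\sqrt k\big)\le2e^{-c_*k}.\tag{3}$$

**Lemma A.1.** *There are absolute constants $\alpha\in(0,\frac14)$ and $C$ with the following property. Let $G\subseteq\{0,1\}^n$ have density at least $2^{-v}$, where $v\ge1$. Let $\mathcal L$ be the set of $\ell\in\mathbb R^n$ such that $|\langle\ell,\eta\rangle|\le1$ for at least a $1-\alpha$ fraction of $\eta\in G$. Then all of $\mathcal L$ lies within distance 17 of one subspace of dimension at most $Cv$.*

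*Proof.* By compactness of the Grassmannian, it suffices to treat a finite subset of $\mathcal L$. Among its subsets, choose $J$ to maximize $17^{-\#J}\operatorname{vol}(J)$. Here $\operatorname{vol}(J)$ is the $\#J$-dimensional volume of the parallelepiped spanned by $J$, and $\operatorname{vol}(\emptyset)=1$. By maximality, every vector of the finite subset is within 17 of $\operatorname{span}J$, and every member of $J$ is at distance at least 17 from the span of the other members. It remains to bound $m=\#J$, which we may assume is positive.

Fix $J'\subseteq J$ of size $m'\ge m/2$, and let $B$ be the matrix with rows $J'$. The diagonal entries of $(BB^\top)^{-1}$ are the inverse squared distances from each row to the span of the others. Hence $\operatorname{tr}(BB^\top)^{-1}\le m'/17^2$, and $k\ge m'/2$ singular values of $B$ are at least $17/\sqrt2$. Let $Q$ project onto the corresponding right singular vectors.

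Suppose $\eta$ and $\eta'$ both satisfy all the constraints $|\langle\ell,\cdot\rangle|\le1$, $\ell\in J'$. With $X=2\eta-\mathbf 1$ and $X'=2\eta'-\mathbf 1$,

$$\|Q(X-X')\|^2\le\frac2{17^2}\|B(X-X')\|^2\le\frac{32m'}{17^2}<\frac k4.$$

By (3), the points satisfying these constraints have density at most $2e^{-c_*m/4}$.

By Markov's inequality, at least half of $G$ violates at most $2\alpha m$ of the constraints in $J$. There are at most $e^{H(2\alpha)m}$ possible sets of violated constraints, where $H$ is the binary entropy in nats. Therefore

$$2^{-v-1}\le2\exp\big(H(2\alpha)m-c_*m/4\big).$$

Choosing $\alpha$ with $H(2\alpha)\le c_*/8$ gives $m\le Cv$. ∎

**The hard head maps.** Let $s>1$, and let $T$ and $D$ be powers of two. Put $b_1=1$ and $b_\tau=\tau^{-s}(\tau/T)^{(s-1)/2}$ for $2\le\tau\le T$. Summing geometric series gives

$$\sum_{\tau\le T}b_\tau\tau^s\lesssim1,\qquad\sum_{\tau\le T}\frac1{b_\tau}\lesssim T^s,\qquad\sum_{\tau\le T}\frac1{\tau b_\tau}\lesssim T^{s-1}.\tag{4}$$

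Let $M=D^r$, and let $\phi=(\phi_j)_{j\in\{0,\dots,D-1\}^r}$ be the shifted Fejér kernels

$$\phi_j(z)=\prod_{l=1}^r\left(\frac{\sin\pi(Dz_l-j_l)}{D\sin\pi(z_l-j_l/D)}\right)^2.$$

They are nonnegative, have degree less than $D$, have integral $1/M$, and sum to one. At every $z$, one of them is at least $(2/\pi)^{2r}$.

Write $e_l$ for the unit vectors of $\mathbb Z^r$. For $\omega\in\{0,1\}^M$, define

$$h_\omega(z)=c_0\Big(\big(b_\tau\chi_{\tau e_l}(z)\big)_{\tau\le T,\ l\le r},\ \ D^{-s}\langle\omega,\phi(z)\rangle\Big),$$

counting each complex coordinate as two real ones. The dimension is $2r(1+\log_2T)+1$. By Bernstein's inequality, a trigonometric polynomial $f$ of degree at most $L$, with $L\ge1$, has Hölder norm $\lesssim L^s\|f\|_\infty$. So (4) gives $h_\omega\in\mathcal H^s$ for a small constant $c_0\le1$. Also $\|h_\omega(z)\|\ge c_0$ everywhere.

From now on, $v=V+1+\log_2(2N+1)$.

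**Lemma A.2.** *There is a constant $c_1>0$ with the following property. Suppose $0<\varepsilon<1$ and $\mathcal R(\mathcal A,h_\omega)\le c_1\varepsilon$ for all $\omega$. Then there are points $Z_1,\dots,Z_N$, a relation $a\in\mathcal A$, a set $\Omega\subseteq\mathbb T$ of measure at least $\alpha/8$, and subspaces $E\subseteq\mathbb C^N$ and $E'\subseteq\mathbb R^M$ of dimension $O(v)$ such that the following hold for all $z\in\Omega$ and all $\chi=\chi_{\tau e_l}$ with $\tau\le T$:*

*(a) $\sum_iw_i(z)=1$, and $\big|\sum_iw_i(z)(\chi(Z_i)-\chi(z))\big|\le\varepsilon/b_\tau$;*

*(b) the vector $\big(w_i(z)(\chi(Z_i)-\chi(z))\big)_{i\le N}$ is within $O(\varepsilon/b_\tau)$ of $E$;*

*(c) the vector $\sum_iw_i(z)\phi(Z_i)-\phi(z)$ is within $O(\varepsilon D^s)$ of $E'$.*

*Proof.* Given a training set $S$, say that $a$ *succeeds* at $(\omega,z)$ if $\|\hat h_a(z)-h_\omega(z)\|\le c_0\varepsilon$. Success forces a nonzero denominator in (1), and it implies (a). Say that $a$ is *accurate* for $(S,\omega)$ if it succeeds outside a set of $z$ of measure at most $\alpha^2/8$.

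*Fixing one relation.* Take $c_1=c_0\alpha^2/32$ and draw $\omega$ uniformly. By Markov's inequality, some $a\in\mathcal A$ is accurate with probability at least $3/4$ over $(S,\omega)$. So, with probability at least $1/2$ over $S$, at least half of all $\omega$ have an accurate relation.

Call $S$ *good for $a$* if the set $G'_S$ of those $\omega$ for which $a$ is accurate has density at least $2^{-V-1}$. Two applications of the pigeonhole principle give one $a$ for which $S$ is good with probability at least $2^{-V-1}$. Fix this $a$.

Goodness does not depend on the order of the points. We may therefore generate $S$ as a random $N$-subset of $2N$ independent uniform points. Fix points $X_1,\dots,X_{2N}$ for which at least a $2^{-V-1}$ fraction of these subsets are good. Let $G\subseteq\{0,1\}^{2N}$ be the set of their indicator vectors. Since $\binom{2N}N\ge4^N/(2N+1)$, the density of $G$ is at least $2^{-v}$.

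For $\eta\in G$ with training set $S$, call $z$ *regular for $\eta$* if $a$ succeeds at $(\omega,z)$ for at least a $1-\alpha$ fraction of $\omega\in G'_S$. For each $\eta$, the irregular $z$ have measure at most $\alpha/8$. Let $\Omega_1$ be the set of $z$ that are regular for at least a $1-\alpha/4$ fraction of $G$. By Markov's inequality, $\Omega_1$ has measure at least $1/2$.

*Normalizing by a quantile.* Let $W_z(\eta)=\sum_i\eta_ia(z,X_i)$. For $z\in\Omega_1$, let $\theta(z)$ be the smallest number such that $|W_z|>\theta(z)$ on at most an $\alpha/2$ fraction of $G$. Then $|W_z|\ge\theta(z)$ on at least an $\alpha/2$ fraction of $G$. Moreover $\theta(z)>0$, because $W_z(\eta)\ne0$ whenever $z$ is regular for $\eta$.

Let $f$ be the real or imaginary part of $\chi_{\tau e_l}$, and put

$$\ell=\frac{b_\tau}{\varepsilon\theta(z)}\Big(a(z,X_i)\big(f(X_i)-f(z)\big)\Big)_{i\le2N}.$$

By (a), $|\langle\ell,\eta\rangle|\le1$ whenever $z$ is regular for $\eta$ and $|W_z(\eta)|\le\theta(z)$. This covers at least a $1-\alpha$ fraction of $G$. Lemma A.1 gives one subspace $E_0$ of dimension $O(v)$ within distance 17 of all these vectors, for all $z\in\Omega_1$ and all $f$.

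*Fixing one training set.* For each $z\in\Omega_1$, at least an $\alpha/4$ fraction of $\eta\in G$ have $z$ regular and $|W_z(\eta)|\ge\theta(z)$. Hence there is one $\eta$ for which these two conditions hold on a set $\Omega\subseteq\Omega_1$ of measure at least $\alpha/8$. Let $S=(Z_1,\dots,Z_N)$ be its training set.

Regularity gives (a). For (b), restrict $\ell$ and $E_0$ to the coordinates in $S$, multiply $\ell$ by $\varepsilon\theta(z)/(b_\tau W_z(\eta))$, and let $E$ be the complex span of the restricted subspace. For (c), the last coordinate of $h_\omega$ shows that, for $z\in\Omega$,

$$\Big|\Big\langle\omega,\sum_iw_i(z)\phi(Z_i)-\phi(z)\Big\rangle\Big|\le\varepsilon D^s$$

for at least a $1-\alpha$ fraction of $\omega\in G'_S$. A second application of Lemma A.1, now to $G'_S$, gives $E'$. ∎

Both lower bounds use one more estimate. Put $\Gamma_D=D^{2-r}$ if $r\ge3$, and $\Gamma_D=\log N$ if $r=2$. For $0<\delta\le1$, the definition of $\varepsilon_\circ$ gives

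$$\varepsilon\le\delta\,\varepsilon_\circ(s)\ \text{ and }\ D\gtrsim\varepsilon^{-1/s}\quad\Longrightarrow\quad\varepsilon\sqrt{N\Gamma_D}\lesssim\delta.\tag{5}$$

It suffices to prove Proposition 4.2 with $v$ in place of $V$. If $V\ge\log N$, then $v\lesssim V$. Otherwise $v\lesssim\log N$, and each minimum equals its first entry with either $v$ or $V$.

### A.2 Proof of Proposition 4.2 for Signed Relations

We choose a small constant $\kappa$, a large constant $C_1$ and a small constant $\delta$, in that order. Set

$$\varepsilon=\delta\min\{\varepsilon_\circ(s),(Nv^{2s-1})^{-1/(2r)}\}.$$

Let $D$ be the largest power of two with $\varepsilon D^s\le\kappa$. Let $T$ be the smallest power of two that is at least $\max\{1,C_1vD^{1-r}\}$. Since $v\lesssim N$,

$$M=D^r\gtrsim(\kappa/\delta)^{r/s}(Nv^{2s-1})^{1/(2s)}\gtrsim(\kappa/\delta)^{r/s}v.$$

Thus a small $\delta$ makes $v/M$ as small as we wish, and ensures $T\le D$. Since $D$ is at most polynomial in $N$, the heads have dimension $O(\log N)$.

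Suppose, for a contradiction, that $\mathcal R(\mathcal A,h_\omega)\le c_1\varepsilon$ for all $\omega$, and apply Lemma A.2. Shrink $\Omega$, keeping measure at least $\alpha/16$, so that the weights are bounded on it. Define

$$A:\mathbb C^N\to L^2(\mathbb T),\qquad Ax=\mathbf 1_\Omega\sum_ix_iw_i.$$

We have no quantitative bound on $\|A\|$, so we cap its singular values. With $\lambda=\kappa/N$, put

$$\Psi(B)=BB^*(\lambda+BB^*)^{-1},\qquad P=\Psi(A),\qquad q(k)=\langle P\chi_k,\chi_k\rangle.$$

Then $0\preceq P\preceq I$ and $\operatorname{rank}P\le N$. Hence $q\ge0$ and $\sum_kq(k)\le N$.

**Step 1: $q$ is large at low frequencies.** Let $\Phi y=\sum_jy_j\phi_j$. Jensen's inequality gives $\|\Phi y\|_2^2\le\|y\|^2/M$. So $M\Phi\Phi^*$ is dominated by the projection onto the frequencies $|k|<D$.

Let $y$ range over an orthonormal basis of $(E')^\perp$. Put $f_y=\mathbf 1_\Omega\Phi y$ and $x_y=((\Phi y)(Z_i))_i$. We have $P=\mathbf 1_\Omega P\mathbf 1_\Omega$, and the ridge regression identity

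$$\langle(I-P)f,f\rangle=\min_x\big(\|f-Ax\|_2^2+\lambda\|x\|^2\big).$$

It follows that

$$\frac1M\sum_{|k|<D}q(k)\ge\operatorname{tr}(\Phi^*P\Phi)\ge\sum_y\Big(\|f_y\|_2^2-\|f_y-Ax_y\|_2^2-\lambda\|x_y\|^2\Big).$$

We bound the three sums separately.

- The first is at least $\int_\Omega\|\phi\|^2-\dim(E')/M\ge\frac\alpha{16}(2/\pi)^{4r}-O(v/M)$.
- The second is $O(\kappa^2)$ by Lemma A.2(c).
- The third is at most $\lambda\sum_i\|\phi(Z_i)\|^2\le\kappa$.

Fix $\kappa$ small enough. Then, for all small $\delta$,

$$\sum_{|k|<D}q(k)\gtrsim D^r.\tag{6}$$

From here on, implicit constants may depend on $\kappa$, but not on $C_1$ or $\delta$.

**Step 2: shifts change $P$ by low rank plus a small error.** The resolvent identity gives

$$\Psi(B)-\Psi(B')=\lambda(\lambda+BB^*)^{-1}\big[B(B-B')^*+(B-B')B'^*\big](\lambda+B'B'^*)^{-1}.$$

This difference has rank at most $2\operatorname{rank}(B-B')$. Its operator norm is at most 1, since both terms lie between $0$ and $I$. Because $\|(\lambda+BB^*)^{-1}B\|\le1/(2\sqrt\lambda)$, its Hilbert–Schmidt norm is at most $\lambda^{-1/2}\|B-B'\|_{\rm HS}$.

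Fix a direction $l$. Let $U$ be multiplication by $\chi_{e_l}$, let $\Xi=\operatorname{diag}(\chi_{e_l}(Z_i))$, and write $X^{(j)}=U^{-j}XU^j$ for an operator $X$ on $L^2(\mathbb T)$. For $z\in\Omega$, the row of $A\Xi^\tau-U^\tau A$ at $z$ is the vector in Lemma A.2(b), and the other rows vanish. Project these rows onto $E$. This writes $U^{-\tau}A\Xi^\tau-A$ as an operator of rank $O(v)$ plus an operator of Hilbert–Schmidt norm $O(\varepsilon/b_\tau)$.

Now $\Psi(U^{-\tau}A\Xi^\tau)=P^{(\tau)}$. Adding the two perturbations one at a time gives, for $\tau\le T$,

$$P^{(\tau)}-P=L_\tau+Y_\tau,\qquad\operatorname{rank}L_\tau\lesssim v,\quad\|L_\tau\|\le1,\quad\|Y_\tau\|_{\rm HS}\lesssim\frac{\varepsilon\sqrt N}{b_\tau}.\tag{7}$$

**Step 3: the low-rank parts cancel across scales.** A shift by $2\tau$ is two shifts by $\tau$. So (7) implies

$$\Delta_\tau:=L_\tau+L_\tau^{(\tau)}-L_{2\tau}=Y_{2\tau}-Y_\tau-Y_\tau^{(\tau)}\qquad(\tau<T).$$

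The first expression bounds the rank of $\Delta_\tau$, and the second bounds its Hilbert–Schmidt norm. Its trace norm therefore satisfies

$$\|\Delta_\tau\|_{\rm tr}\lesssim\varepsilon\sqrt{vN}\,(b_\tau^{-1}+b_{2\tau}^{-1}).$$

Telescoping over the scales gives

$$\sum_{j=0}^{T-1}L_1^{(j)}=L_T+\sum_{\tau<T}\ \sum_{j=0}^{T/(2\tau)-1}\Delta_\tau^{(2j\tau)}.$$

By (4), we conclude that

$$\Big\|\frac1T\sum_{j=0}^{T-1}L_1^{(j)}\Big\|_{\rm tr}\lesssim\frac vT+\varepsilon\sqrt{vN}\,T^{s-1}\mathbf 1_{T>1}=:\Theta.\tag{8}$$

**Step 4: $q$ cannot decay.** Let $\bar q(k)$ be the average of $q(k+j)$ over $j\in\{0,\dots,T-1\}^r$. In the Fourier basis, the diagonal of $X^{(j)}$ is that of $X$ shifted by $je_l$. The $\ell^1$ and $\ell^2$ norms of a diagonal are bounded by the trace and Hilbert–Schmidt norms. So (7) with $\tau=1$ and (8) give, for each $l$,

$$\bar q(\cdot+e_l)-\bar q=f_l+g_l,\qquad\|f_l\|_{\ell^1}\lesssim\Theta,\qquad\|g_l\|_{\ell^2}\lesssim\varepsilon\sqrt N.$$

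Let $m_\rho$ be the mean of $\bar q$ on $\{|k|\le\rho\}$. By (6) and $T\le D$, we have $m_{2D}\gtrsim1$. On the other hand, $m_\rho\le N\rho^{-r}$. Hence, after $O(\log N)$ doublings of $2D$, we reach a radius $\rho_*$ with $m_{\rho_*}\le m_{2D}/2$.

The $\ell^1$ Poincaré inequality on a discrete cube, obtained by joining points along axis-parallel paths, yields

$$|m_{\rho/2}-m_\rho|\lesssim\rho^{-r}\sum_{|k|\le\rho}|\bar q(k)-m_\rho|\lesssim\rho^{1-r}\sum_{|k|\le\rho}\sum_l|\bar q(k+e_l)-\bar q(k)|.$$

Sum this over $\rho=4D,8D,\dots,\rho_*$. The total weight on $k$ is $\psi(k)=\sum_\rho\rho^{1-r}\mathbf 1_{|k|\le\rho}$. It vanishes for $|k|>\rho_*$ and is $O(\max\{D,|k|\}^{1-r})$ elsewhere. Thus $\|\psi\|_{\ell^\infty}\lesssim D^{1-r}$ and $\|\psi\|_{\ell^2}^2\lesssim\Gamma_D$. We obtain

$$1\lesssim\frac{vD^{1-r}}T+\varepsilon\sqrt{vN}\,T^{s-1}D^{1-r}\mathbf 1_{T>1}+\varepsilon\sqrt{N\Gamma_D}.$$

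The first term is at most $1/C_1$, and the third is $O(\delta)$ by (5). If $T>1$, then $T\le2C_1vD^{1-r}$. Since $D^{-s}\lesssim\varepsilon$, the second term is then

$$\lesssim C_1^{s-1}\varepsilon\sqrt{Nv^{2s-1}}\,D^{-s(r-1)}\lesssim C_1^{s-1}\varepsilon^r\sqrt{Nv^{2s-1}}\le C_1^{s-1}\delta^r.$$

Taking $C_1$ large and then $\delta$ small gives a contradiction. Hence $\mathcal R(\mathcal A,h_\omega)>c_1\varepsilon$ for some $\omega$. ∎

### A.3 Proof of Proposition 4.2 for Nonnegative Relations

We choose small constants $\kappa$ and $\delta$, in that order, and set $\varepsilon=\delta\min\{\varepsilon_\circ(\bar s),v^{-\bar s/r}\}$. Let $D$ be the largest power of two with $\varepsilon D^{\bar s}\le\kappa$, so that

$$D^r\gtrsim(\kappa/\delta)^{r/\bar s}v.\tag{9}$$

Take $T=D$ if $s\le2$, and $T=1$ if $s>2$. The heads again have dimension $O(\log N)$. Suppose that $\mathcal R(\mathcal A,h_\omega)\le c_1\varepsilon$ for all $\omega$, and apply Lemma A.2.

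**Step 1: the weights are local.** For $z\in\Omega$, part (a) gives

$$\sum_iw_i(z)\big(1-\cos2\pi\tau(Z_i-z)_l\big)\le\varepsilon/b_\tau.$$

If $s>2$, this yields $\sum_iw_i(z)|Z_i-z|^2\lesssim\kappa D^{-2}$. If $s\le2$, it shows that the points with $\frac1{4\tau}<|Z_i-z|\le\frac1{2\tau}$ have total weight at most $r\varepsilon/b_\tau$, and we sum over $\tau\le D$ using (4). In both cases, for small $\kappa$,

$$\sum_{i:\,|Z_i-z|\le1/D}w_i(z)\ge\frac12,\qquad\sum_iw_i(z)|Z_i-z|\lesssim\frac1D.\tag{10}$$

**Step 2: dual vectors.** Let $\iota(z)=(\chi_{e_l}(z))_{l\le r}\in\mathbb R^{2r}$. The distance $\|\iota(x)-\iota(z)\|$ is comparable to $|x-z|$. Define $X_z,J_z\in\mathbb R^{2rN}$ by the blocks

$$X_{z,i}=w_i(z)\big(\iota(Z_i)-\iota(z)\big),\qquad J_{z,i}=\frac{\iota(Z_i)-\iota(z)}{\|\iota(Z_i)-\iota(z)\|^2}\mathbf 1_{0<|Z_i-z|\le1/D}.$$

By Lemma A.2(b) with $\tau=1$, we can write $X_z=X'_z+X''_z$. Here $X'_z$ lies in a fixed subspace of dimension $O(v)$, and $\|X''_z\|\lesssim\varepsilon$.

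Remove from $\Omega$ all points within $cN^{-1/r}$ of some $Z_i$. For small $c$, this removes measure at most $\alpha/32$. The integral of $\|J_z\|^2$ over the remaining set is

$$\lesssim N\int_{cN^{-1/r}<|x|\le1/D}|x|^{-2}\,dx\lesssim N\Gamma_D.$$

By Markov's inequality and (5), applied with $\bar s$, we have $\varepsilon\|J_z\|\lesssim\delta$ on a subset $\Omega'$ of measure at least $\alpha/16$.

Let $z\in\Omega'$. By (10), $\langle X_z,J_z\rangle\in[\frac12,1]$. So $\langle X'_z,J_z\rangle\in[\frac14,\frac54]$ when $\delta$ is small. By (10) and the Cauchy–Schwarz inequality, respectively,

$$\int_{\Omega'}|\langle X_z,J_{z'}\rangle|\,dz'\lesssim\frac1D\int_{|x|\le1/D}\frac{dx}{|x|}\lesssim D^{-r},$$

$$\int_{\Omega'}\langle X''_z,J_{z'}\rangle^2\,dz'\le\sup_{z'\in\Omega'}\|J_{z'}\|^2\,(2/D)^r\,\|X''_z\|^2\lesssim D^{-r}.$$

**Step 3: a matrix of large rank.** Draw $n=\lfloor c'D^r\rfloor$ independent uniform points $z_j\in\Omega'$. For a small constant $c'$ that does not depend on $\delta$, each sum

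$$\sum_{j'\ne j}\Big(|\langle X_{z_j},J_{z_{j'}}\rangle|+\langle X''_{z_j},J_{z_{j'}}\rangle^2\Big)$$

has expectation at most $1/2$. In some outcome, it is therefore at most 1 for $n'\ge n/2$ indices $j$.

Let $H$ be the matrix $(\langle X'_{z_j},J_{z_{j'}}\rangle)$ on these indices. The off-diagonal part of each row has Euclidean norm at most 2. Hence $\operatorname{tr}H\ge n'/4$ and $\|H\|_{\rm HS}^2\le6n'$, so

$$v\gtrsim\operatorname{rank}H\ge\frac{(\operatorname{tr}H)^2}{\|H\|_{\rm HS}^2}\ge\frac{n'}{96}\gtrsim D^r.$$

This contradicts (9) when $\delta$ is small. ∎

### A.4 Proof of the Lower Bounds in Theorem 4.1

Exact heads satisfy assumption 3 for every $\sigma$. So Proposition 4.2 gives the minimum term when $s>1$ and $V\le N$. If $s=1$ or $V>N$, that term is at most the corresponding $\varepsilon_{\rm stat}$. It remains to prove the classical bound $\varepsilon_{\rm stat}$, which we include for completeness.

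Split $\mathbb T$ into $D^r$ cubes $I_j$ of side $1/D$. Let $\psi_j$ be a rescaled smooth bump with values in $[0,1]$, supported in $I_j$ and equal to one on the concentric cube of half the side. Take $h=(cD^{-s}(\psi_j)_j,\,0)\in\mathcal H^s$, where the zero block has dimension $N$. Let $\xi_i$ be $\sigma$ times the $i$-th unit vector of that block, with an independent random sign. Any weights $w$ then have error at least $\sigma\|w\|$.

Let $z$ lie in the inner cube of $I_j$, and let $I_j$ contain $n_j$ training domains. If $\sum_{Z_i\in I_j}|w_i|\le\frac12$, the error in coordinate $j$ is at least $cD^{-s}/2$. Otherwise $n_j\ge1$, and the error is at least $\sigma/(2\sqrt{n_j})$.

At least half of the cubes have $n_j\le2N/D^r$. With $D=\lceil(3N)^{1/r}\rceil$ these cubes are empty, which gives the term $N^{-s/r}$. For $\sigma>0$, the choice $D=\lceil(N/\sigma^2)^{1/(2s+r)}\rceil$ gives the other term.

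For nonnegative weights and $s>2$, take $h=(c\,\iota,0)$ instead. If all weights vanish, the error is at least $c$. Otherwise, pairing the error with the unit vector $-\iota(z)/\sqrt r$ bounds it below by

$$\frac c{2\sqrt r}\sum_iw_i\|\iota(Z_i)-\iota(z)\|^2.$$

This is $\gtrsim D^{-2}$ when $\sum_{Z_i\in I_j}w_i\le\frac12$. The preceding argument now gives $\varepsilon_{\rm stat}(2)$. ∎

### A.5 Proof of the Upper Bounds in Theorem 4.1

For nonnegative relations we replace $s$ by $\bar s$, since $\mathcal H^s$ is contained in a constant multiple of $\mathcal H^{\bar s}$. We always take

$$d\le d_0:=\min\big\{N^{1/r}(\log N)^{-2r-5},\ (N/\sigma^2)^{1/(2s+r)}\big\}.$$

Then $\sigma\sqrt{d^r/N}\le d^{-s}$, and $d_0^{-s}\approx\varepsilon_{\rm stat}(s)$.

**Fixed relations.** By Bernstein's inequality, $\frac1N\sum_ia(z,Z_i)\ge\frac12$ except with probability $e^{-cN/d^r}\le N^{-s}$. The numerator $\frac1N\sum_ia(z,Z_i)(\hat h_i-h(z))$ has mean of norm $O(d^{-s})$ by Taylor's theorem. Since $h$ is Lipschitz, its total variance is $O((d^{r-2}+\sigma^2d^r)/N)$. So the risk is $O(d^{-s})$ whenever $d\le\min\{d_0,d_1\}$, where

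$$d_1=N^{1/(2s+r-2)}.$$

This gives $\varepsilon_{\rm stat}(s)+\varepsilon_{\rm fix}(s)$ up to logarithms.

**Calibration succeeds.** Let $\Pi$ and $Q_\tau$, for $\tau\le d$, be the Fourier projections onto $\{|k|\le d\}$ and $F_\tau$. Their kernels are product Dirichlet kernels or differences of two such kernels. Their $L^1$ norms are therefore at most $\Lambda=C\log^rN\ge1$. Put $\zeta=1/(20\Lambda^2)$. We claim that, with probability at least $1-N^{-s}$,

$$\Big|\int f\,d\mu-\int f\,dz\Big|\le\zeta\|f\|_1\quad\text{for all }f\text{ of degree at most }4d.\tag{11}$$

To prove this Marcinkiewicz–Zygmund inequality, split $\mathbb T$ into cubes of side $\rho=1/\lceil C'd/\zeta\rceil$. We have $N\rho^r\zeta^2\gtrsim\log^2N$. By Chernoff's bound, with the stated probability every cube has $\mu$-mass within a factor $1\pm\zeta/2$ of its volume.

Write $f=f*k_d$, where $k_d=d^rk(d\,\cdot)$ and $k$ is a Schwartz function whose Fourier transform equals one on $[-4,4]^r$. The function $o(z)=\sup_{|y|\le\rho}|f(z+y)-f(z)|$ satisfies

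$$\|o\|_1\le\|f\|_1\int_{\mathbb R^r}\sup_{|y|\le\rho}|k_d(z+y)-k_d(z)|\,dz\lesssim\rho d\,\|f\|_1.$$

Replacing $f$ by its average on each cube bounds the left side of (11) by $2\|o\|_1+\frac\zeta2\|f\|_1$. For large $C'$, this proves (11).

The failure of (11) adds at most $N^{-s}$ to the risk, so assume it holds. For $f$ of degree at most $2d$ and $Q\in\{\Pi,Q_\tau\}$, it implies

$$\|Q(f\mu)-Qf\|_\infty\le\zeta\Lambda\|f\|_\infty,\qquad\|Q(f\mu)-Qf\|_2\le\zeta\|f\|_2.$$

Thus $g\mapsto Q_t(g\mu)$ is within $1/20$ of the identity, in both norms, on real polynomials with frequencies in $F_t$. Since $Q_t1=0$, we also have $\|Q_t\mu\|_\infty\le\zeta\Lambda$. The system $Q_t(g\mu)=-Q_t\mu$ therefore has a unique solution, and

$$\|g\|_\infty\le\frac1{10\Lambda},\qquad\|g\|_2\le2\|Q_t\mu\|_2.$$

The positive measure $\nu=(1+g)\mu$ then satisfies

$$Q_t\nu=0,\qquad\|\Pi\nu-1\|_\infty\le\tfrac14,\qquad\|Q_\tau\nu\|_2\le5\|Q_\tau\mu\|_2\quad(t\le\tau\le d).\tag{12}$$

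Before rounding, the error of the relation (2) is

$$\frac{K_d*(h\nu)-h\,(K_d*\nu)+\frac1N\sum_iu(Z_i)K_d(\cdot-Z_i)\,\xi_i}{K_d*\nu}.$$

The denominator is at least $3/4$. For the Dirichlet kernel this follows from (12). For the Jackson kernel with $t=d$, the denominator equals $\nu(\mathbb T)\ge0.9$.

Rounding changes $u$ by $O(N^{-s-1})$ uniformly. Since $\|K_d\|_\infty\lesssim d^r\le N$, it changes the denominator and the first two terms of the numerator by $O(N^{-s})$. The rounded $u$ is bounded and depends only on the $Z_i$, and $\|K_d\|_2^2\lesssim d^r$. So the noise term has expected squared $L^2$ norm $O(\sigma^2d^r/N)=O(d^{-2s})$.

It remains to bound the noise-free error. By Jackson's theorem, there are polynomials $h_\tau$ of degree at most $\tau$ with $\sup_z\|h(z)-h_\tau(z)\|\lesssim\tau^{-s}$. They are obtained by convolution, so the constant does not depend on $p$. Put $V'=V/(C\log N)$, with $C$ so large that $td^{r-1}\le V'$ keeps the method within $V$ bits.

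**Nonnegative relations.** Here $s\le2$ and $t=d$. The probability measure $\nu/\nu(\mathbb T)$ integrates all polynomials of degree at most $2d$ exactly. The noise-free error is therefore at most

$$\|K_d*h-h\|_\infty+2\|h-h_d\|_\infty\lesssim d^{-s},$$

because the Jackson kernel is an even probability density with second moment $O(d^{-2})$.

If $V'^{1/r}\ge d_1$, take the largest power of two $d\le\min\{d_0,V'^{1/r}\}$. Otherwise use the fixed relation. This proves the upper bound on $R_+$.

**Signed relations.** Write $[\Pi,f]\nu=\Pi(f\nu)-f\,\Pi\nu$. Its $k$-th Fourier coefficient is

$$\sum_j\hat f(k-j)\,\hat\nu(j)\big(\mathbf 1_{|k|\le d}-\mathbf 1_{|j|\le d}\big).$$

If $f$ has degree at most $\tau\le d$, only the indices $j\in F_\tau$ contribute. Hence

$$[\Pi,f]\nu=[\Pi,f]Q_\tau\nu,\qquad\|[\Pi,f]\nu\|_2\le2\|f\|_\infty\|Q_\tau\nu\|_2.\tag{13}$$

We decompose $h=h_t+\sum_{t<\tau\le d}(h_\tau-h_{\tau/2})+(h-h_d)$ and treat the three parts in turn.

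- The first part contributes zero, because $Q_t\nu=0$.
- We have $\mathbb E\|Q_\tau\mu\|_2^2=\#F_\tau/N$. By (12) and (13), the middle part contributes in expectation
$$\lesssim\sum_{t<\tau\le d}\tau^{-s}\sqrt{\tau d^{r-1}/N}\lesssim t^{1/2-s}\sqrt{d^{r-1}/N}\ \mathbf 1_{t<d}.$$
- Let $f$ be a vector-valued polynomial of degree at most $d$ with $\|f\|_2=1$. Applying (11) to $\|f(\cdot)\|^2$ gives $|\int\langle h-h_d,f\rangle\,d\nu|\lesssim d^{-s}$. By duality, $\|\Pi((h-h_d)\nu)\|_2\lesssim d^{-s}$. Also $\|(h-h_d)\Pi\nu\|_2\lesssim d^{-s}$ by (12).

The risk is thus

$$\lesssim d^{-s}+t^{1/2-s}\sqrt{d^{r-1}/N}\ \mathbf 1_{t<d}.\tag{14}$$

Let $d_2=(NV'^{2s-1})^{1/(2sr)}$. If $d_2<d_1$, use the fixed relation. Otherwise $N\le d_2^{2s+r-2}$, and so

$$V'^{2s-1}=d_2^{2sr}/N\ge d_2^{(2s-1)(r-1)+1}.$$

In particular $V'\ge d_2^{r-1}$. We may therefore take the largest powers of two

$$d\le\min\{d_0,d_2\},\qquad t\le\min\{d,V'/d^{r-1}\},$$

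and both are at least one. If $t<d$, then $t\ge V'/(2d^{r-1})$, and the second term of (14) is

$$\lesssim\frac{d^{s(r-1)}}{\sqrt{NV'^{2s-1}}}=d^{s(r-1)}d_2^{-sr}\le d^{-s}.$$

The risk is consequently $O(d_0^{-s}+d_2^{-s})$, where $d_2^{-s}=(NV'^{2s-1})^{-1/(2r)}$. This proves the upper bound on $R_\pm$. ∎

## B Limitations

The upper and lower bounds differ by logarithmic factors, and we do not treat $r=1$. The upper bounds use periodic uniform meta-data and known $s$ and $\sigma$. The lower bounds also apply on the ordinary unit cube, since periodic head maps form a subclass there. Relation size is measured in bits, so parameters of unlimited precision are outside the model. The lower bounds cover any loss used to select the relation, but they do not cover training that changes the heads jointly, as the full D³G objective does. Whether its consistency loss can overcome these bounds with a small relation is not settled here.
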